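\documentclass[10pt]{article}

\usepackage[letterpaper,margin=0.88in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Hinf}{H_{\infty}^{(m)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hel}{\operatorname{Hel}}

\title{\textbf{Farthest-cell entropy: sharp finite-dimensional shell bounds and angular anisotropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a finite-dimensional theory for $H_m$, the conditional entropy of the farthest label among $m$ random prototypes. Deng proved that $H_3$ converges to a Gaussian master curve for thin isotropic shells in Euclidean and hyperbolic space. We allow every $m$, every constant nonpositive curvature, every radial law of finite variance, and angular Gaussian directions with an arbitrary covariance $\Sigma$. Put $\ell=\log m$, $D=(\tr\Sigma)^2/\tr\Sigma^2$, $\delta=\tr\Sigma^4/(\tr\Sigma^2)^2$, and $\tau=\operatorname{sd}(R)/\E R$. When the dimension is replaced by $D$, the master curve approximates $H_m$ within $C\ell(\ell^{3/2}D^{-1/2}+\ell^2\delta+\ell^2\tau^2)$, where $C$ is absolute. Each of the three terms is attained, including its power of $\ell$. For isotropic triplets with bounded signal, the worst-case error has exact order $d^{-1/2}$. For growing $m$, the corresponding error is $o(\log m)$ exactly when $\log m=o(d^{1/3})$. The triplet trichotomy survives anisotropy if and only if $\delta\to0$, and it does not need curvature-scale thinness. We also show that the master curve is strictly decreasing for every nondegenerate radial law, which gives an anisotropy-corrected curvature inversion with an error rate.
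\end{abstract}

\section{Introduction}

Draw $m$ prototypes from a population and divide the space according to which prototype is farthest. The population masses of the resulting cells form a random probability vector. Its mean Shannon entropy is the farthest-cell entropy $H_m$, introduced for $m=3$ by Deng \cite{deng2026}.

The main theorems of \cite{deng2026} concern points with polar coordinates $(R,U)$ in the $d$-dimensional space of curvature $-\kappa^2$, where $U$ is uniform and independent of $R$. Write $\rho=\E R$, $\tau=\operatorname{sd}(R)/\rho$, and $A(s)=s\coth s$. Suppose that $\tau A(\kappa\rho)\to0$ and that the standardized radius has a limit law. Then $H_3$ tends to $\log3$, to a point of a Gaussian master curve, or (for a continuous limit law) to $0$, according as $\sqrt d\,\tau A(\kappa\rho)$ tends to zero, to a positive constant, or to infinity. Convergence rates, anisotropy, larger $m$, and monotonicity of the curve are left open there.

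To describe our result, let $U$ be the direction of a centered Gaussian vector with covariance $\Sigma$. Two spectral quantities control the problem:
\begin{equation}
  D=\frac{(\tr\Sigma)^2}{\tr\Sigma^2},\qquad
  \delta=\frac{\tr\Sigma^4}{(\tr\Sigma^2)^2}.
  \label{eq:D-delta}
\end{equation}
The angular noise has scale $D^{-1/2}$, and $\delta$ measures how much that scale varies between queries. In the isotropic case $D=d$ and $\delta=1/d$. With $\ell=\log m$ and $F$ the law of the standardized radius, Theorem~\ref{thm:main} states that
\begin{equation}
  \left|H_m-\Hinf\bigl(\sqrt D\,\tau A(\kappa\rho);F\bigr)\right|
  \le C\ell\left(\frac{\ell^{3/2}}{\sqrt D}+\ell^2\delta+\ell^2\tau^2\right).
  \label{eq:intro}
\end{equation}
Here $\Hinf$ is the master curve, and $C$ depends on none of $d$, $m$, $\kappa$, $\Sigma$, or the radial law.

The results are as follows:
\begin{enumerate}
  \item the bound \eqref{eq:intro}, which contains both trichotomies of \cite{deng2026} and weakens their thinness condition to $\tau\to0$ at every curvature (Theorem~\ref{thm:main}, Corollary~\ref{cor:trichotomy});
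  \item a matching isotropic lower bound for every $m\ge3$, which locates the breakdown of the master curve at $\log m\asymp d^{1/3}$ (Theorem~\ref{thm:iso});
  \item matching lower bounds for the other two terms, and necessity of $\delta\to0$ (Theorem~\ref{thm:aniso});
  \item strict monotonicity of the master curve and a rate for curvature inversion (Proposition~\ref{prop:monotone}, Corollary~\ref{cor:inversion});
  \item for fixed $m$, the limit under persistent covariance spikes, and an extension to dependent radii and directions (Propositions~\ref{prop:spikes} and~\ref{prop:dependent}).
\end{enumerate}

All statements concern the population entropy. We do not study the estimation of $\Sigma$ or of the radial law from data.

\section{Related work}

\paragraph{Entropy and random cells.}
The statistic, its probit limit, the master curve, the factor $A(s)$, and the inversion scheme are due to Deng \cite{deng2026}, whose Theorems 1 and 2 are the closest earlier results. That paper also notes that the limiting model makes sense for fixed $m>3$, and shows by simulation that isotropic calibration fails under anisotropy. We know of no earlier error bound for $H_m$. The imbalance of nearest-site cells in high dimension was studied by Newman and Rinott \cite{newman1985} and, under the name hubness, in \cite{radovanovic2010}. Yokota \cite{yokota2026} determines metric-measure limits of radial hyperbolic laws.

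\paragraph{Gaussian maxima and random sections.}
Belloni, Fang, and Shen \cite{belloni2024} prove anti-concentration for the difference of two Gaussian maxima under pairwise correlation conditions, and apply it to laws of maximizers. Lemma~\ref{lem:stability} is an estimate of the same kind. It uses Hellinger distance, because passing through total variation would lose a logarithm in the entropy. Lemma~\ref{lem:decoupling} follows the idea of Klartag and Regev \cite{klartagregev2011} that hypercontractivity controls the measure of a random section of a set. Its choice of noise parameter comes from the standard level-$k$ inequalities \cite{odonnell2014}.

\paragraph{Anisotropic geometry.}
Our directional law is the angular central Gaussian distribution \cite{tyler1987}. Ratios of spectral norms also serve as effective dimensions for anisotropic random geometric graphs \cite{eldan2016,brennan2022}, where the question is detection of geometry from edges.

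\section{Farthest-cell entropy}

Throughout, $m\ge2$ and $\ell=\log m$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\phi,\Phi$ are the standard normal density and distribution function. For probability vectors, put
\[
  h(p)=-\sum_ip_i\log p_i,\qquad
  \Hel^2(p,p')=\sum_i\bigl(\sqrt{p_i}-\sqrt{p_i'}\bigr)^2 .
\]

\begin{definition}[Farthest-cell entropy]
Let $X_0,\ldots,X_m$ be independent points with a common law on a metric space. Let $L\in\{1,\ldots,m\}$ index the prototype farthest from the query $X_0$, with ties broken uniformly. Then $H_m=H(L\mid X_1,\ldots,X_m)$.
\end{definition}

\subsection{Ranking model and master curve}

For $w\in\R^m$ and $Z\sim N(0,I_m)$, let $q(w)$ be the law of $\arg\max_i(w_i+Z_i)$:
\begin{equation}
  q_i(w)=\int\phi(z-w_i)\prod_{j\ne i}\Phi(z-w_j)\,\mathrm dz .
  \label{eq:q}
\end{equation}
The master curve of a law $F$ is $\Hinf(\lambda;F)=\E\,h\{q(\lambda\Xi)\}$, where $\Xi\sim F^{m}$.

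\begin{proposition}[Strict monotonicity]
\label{prop:monotone}
The function $-\partial_\lambda h\{q(\lambda w)\}$ is continuous in $(\lambda,w)$, and it is positive when $\lambda>0$ and $w$ is not a constant vector. Hence $\Hinf(\cdot\,;F)$ is strictly decreasing on $[0,\infty)$ unless $F$ is a point mass.
\end{proposition}

\begin{proof}
For $i\ne j$ we have $\partial q_i/\partial w_j=-k_{ij}(w)$, where
\[
  k_{ij}(w)=\int\phi(z-w_i)\phi(z-w_j)\prod_{n\ne i,j}\Phi(z-w_n)\,\mathrm dz
\]
is positive, continuous, and symmetric in $i,j$. Since $q$ is unchanged by a common shift of the coordinates, $\partial_\lambda q_i(\lambda w)=\sum_{j\ne i}k_{ij}(\lambda w)(w_i-w_j)$. Therefore
\[
  -\partial_\lambda h\{q(\lambda w)\}
  =\sum_{i<j}k_{ij}(\lambda w)(w_i-w_j)\log\frac{q_i(\lambda w)}{q_j(\lambda w)} .
\]
The integrand in \eqref{eq:q} equals $(\phi/\Phi)(z-w_i)\prod_j\Phi(z-w_j)$, and $\phi/\Phi$ is strictly decreasing. Thus $w_i>w_j$ implies $q_i>q_j$, and every term with $w_i\ne w_j$ is positive. Integrating over $\lambda$ and $F^m$ gives the last claim.
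\end{proof}

\subsection{Stability of the ranking model}

\begin{lemma}[Entropy and Hellinger distance]
\label{lem:entropy}
If $p_i\ge0$ and $\sum_{i\le m}p_i\le1$, then $\sum_ip_i\log^2(e/p_i)\le C\ell^2$. For probability vectors, $|h(p)-h(p')|\le C\ell\,\Hel(p,p')$.
\end{lemma}

\begin{proof}
The terms with $p_i\ge m^{-2}$ sum to at most $(1+2\ell)^2$, and each other term is at most $C\sqrt{p_i}\le C/m$. The gradient of $x\mapsto-\sum_ix_i^2\log x_i^2$ has squared norm $4\sum_ix_i^2(1+\log x_i^2)^2$. This is at most $C\ell^2$ on the segment from $\sqrt p$ to $\sqrt{p'}$, which lies in the unit ball.
\end{proof}

\begin{lemma}[Perturbed maximizer]
\label{lem:stability}
Let $g\sim N(0,I_d)$ and $w\in\R^m$, and let $a_1,\ldots,a_m\in\R^d$ satisfy
\begin{equation}
  |\langle a_i,a_j\rangle-\one\{i=j\}|\le1/4\qquad\text{for all }i,j.
  \label{eq:gram}
\end{equation}
Put $Y_j=w_j+\langle a_j,g\rangle$, $L^\circ=\arg\max_jY_j$, and $M=1+\max_j|\langle a_j,g\rangle|/|a_j|$. Let $\Delta,\Delta^*:\R^d\to[0,\infty]$ be measurable, with $\Delta(x+v)\le\Delta^*(x)$ whenever $|v|\le1$. If a label $L=L(g)$ satisfies $Y_L\ge Y_{L^\circ}-\Delta(g)$, then the laws $p,p^\circ$ of $L,L^\circ$ satisfy
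\[
  \Hel^2(p,p^\circ)\le C\,\E\Theta^2,\qquad\Theta=\min\{1,M\Delta^*(g)\}.
\]
\end{lemma}

\begin{proof}
Let $\Omega=\{6M\Delta(g)\le1\}$. Off $\Omega$ we have $\Theta\ge1/6$, so $\Pp(\Omega^c)\le36\,\E\Theta^2$.

Fix $i$, write $g=xa_i/|a_i|+g^\perp$, and condition on the orthogonal component $g^\perp$. All quantities are now functions of $x$. By \eqref{eq:gram}, $f(x)=\min_{j\ne i}(Y_i-Y_j)$ is a minimum of affine functions with slopes at least $1/3$. It has a unique zero $T$, and $L^\circ=i$ for $x>T$.

Let $\mathcal B$ be the set of $x$ for which $\Omega$ holds and exactly one of $L,L^\circ$ equals $i$. On $\mathcal B$ we have $|f(x)|\le\Delta(x)$. With $\nu=1/\{2(1+|T|)\}$, it follows that
\[
  |x-T|\le3\Delta(x)\le\frac1{2(1+|x|)}\le\min\{1/2,\,2\nu\}.
\]
Take any $x'\in(T,T+\nu)$. Then $|x-x'|\le1$, so $\Delta(x)\le\Delta^*(x')$. Also $M(x')\ge1+|x'|\ge1/(4\nu)$. Hence $|x-T|\le12\nu\,\Theta(x')$ for all $x\in\mathcal B$. Averaging over $x'$ shows that $\mathcal B$ has length at most $24\int_T^{T+\nu}\Theta$. The density $\phi$ varies by a bounded factor on $[T-2\nu,T+2\nu]$. After integrating over $g^\perp$, we obtain $|p_i-p_i^\circ|\le\alpha_i+\beta_i$, where
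\[
  \alpha_i=C\,\E[\Theta;L^\circ=i],\qquad
  \beta_i=\Pp(\Omega^c,L=i)+\Pp(\Omega^c,L^\circ=i).
\]
Consequently,
\[
  \bigl(\sqrt{p_i}-\sqrt{p_i^\circ}\bigr)^2
  \le\min\left\{\frac{(p_i-p_i^\circ)^2}{p_i^\circ},\,|p_i-p_i^\circ|\right\}
  \le\frac{4\alpha_i^2}{p_i^\circ}+2\beta_i .
\]
Cauchy--Schwarz gives $\alpha_i^2/p_i^\circ\le C\,\E[\Theta^2;L^\circ=i]$. Now sum over $i$.
\end{proof}

\begin{lemma}[Random noise scale]
\label{lem:scale}
For every $w\in\R^m$ and every positive random variable $\sigma$,
\[
  \bigl|h\{\E\,q(w/\sigma)\}-h\{q(w)\}\bigr|
  \le C\ell^3\bigl\{\E(\sigma-1)^2+|\E\sigma-1|\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $p(s)=q(w/s)$, the law of the maximizer of $w+sZ$. We first show that
\begin{equation}
  \sum_i\frac{p_i'(s)^2}{p_i(s)}\le C\ell^2,\qquad
  \sum_i\frac{p_i''(s)^2}{p_i(s)}\le C\ell^4\qquad(1/2\le s\le2).
  \label{eq:fisher}
\end{equation}
The maximizer and the maximum have joint density $f_s(i,z)=s^{-1}\phi(x_i)\prod_{j\ne i}\Phi(x_j)$, where $x_j=(z-w_j)/s$. With $u=-\log\Phi$ and $\partial=s\,\mathrm d/\mathrm ds$,
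\[
  \partial\log f_s=x_i^2-1+\sum_{j\ne i}x_ju'(x_j),\qquad
  \partial^2\log f_s=-2x_i^2-\sum_{j\ne i}\{x_ju'(x_j)+x_j^2u''(x_j)\}.
\]
The triple $(u,u',u'')$ is asymptotic to $(x^2/2,x,1)$ at $-\infty$ and to $(\phi/x,-\phi,x\phi)$ at $+\infty$. So, for $k=1,2$,
\[
  |x^ku^{(k)}(x)|\le C(1+x_+^{2k})u(x)\le C\ell^ku(x)+C/m .
\]
For the last step, split at $x=2\sqrt\ell$, beyond which the middle expression is at most $Ce^{-x^2/4}$.

Under $f_s$, the product $\prod_j\Phi(x_j)$ is the distribution function of the maximum evaluated at the maximum. Thus $\sum_ju(x_j)$ is standard exponential. Moreover, $|x_i|\le\max_j|Z_j|$. It follows that $\|\partial\log f_s\|_{L^4(f_s)}\le C\ell$ and $\|\partial^2\log f_s\|_{L^2(f_s)}\le C\ell^2$, whence $\|\partial^kf_s/f_s\|_{L^2(f_s)}\le C\ell^k$. Gaussian decay permits differentiation of $p_i(s)=\int f_s(i,z)\,\mathrm dz$ under the integral, and Cauchy--Schwarz yields \eqref{eq:fisher}.

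Next let $e_i=\max_jw_j-w_i$. Considering the event that $Z_i>e_i+\sqrt{2\log2m}$ and all other $Z_j$ are at most $\sqrt{2\log2m}$ gives $\log\{1/p_i(1)\}\le C(\ell+e_i^2)$. The maximizer $i$ of $w+sZ$ has $e_i\le2s\max_j|Z_j|$. Hence
\begin{equation}
  \sum_ip_i(s)\log^2p_i(1)\le C\ell^2(1+s^4)\qquad(s>0).
  \label{eq:cross}
\end{equation}

Define $\Psi_0(s)=h\{p(s)\}$ and $\Psi_1(s)=-\sum_ip_i(s)\log p_i(1)$. By \eqref{eq:fisher}, \eqref{eq:cross}, Lemma~\ref{lem:entropy}, and Cauchy--Schwarz, both functions satisfy $|\Psi'|\le C\ell^2$ and $|\Psi''|\le C\ell^3$ on $[1/2,2]$. Both lie between $0$ and $C\ell(1+s^2)$ everywhere. Therefore
\[
  |\Psi(s)-\Psi(1)-\Psi'(1)(s-1)|\le C\ell^3(s-1)^2\qquad(s>0).
\]
Concavity of $h$ and Gibbs' inequality give $\E\Psi_0(\sigma)\le h\{\E p(\sigma)\}\le\E\Psi_1(\sigma)$. Since $\Psi_0(1)=\Psi_1(1)=h\{q(w)\}$, the lemma follows.
\end{proof}

\section{Anisotropic shell law}

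\subsection{Model and notation}
\label{sec:model}

Let $d\ge2$ and $\kappa\ge0$. The space is $\R^d$ if $\kappa=0$, and hyperbolic space of curvature $-\kappa^2$ otherwise. Let $\Sigma$ be positive definite. Without changing the model, we take $\Sigma$ diagonal with $\tr\Sigma=1$. For $i=0,\ldots,m$, the point $X_i$ has geodesic polar coordinates $(R_i,U_i)$, where
\[
  U_i=\Sigma^{1/2}g_i/N_i,\qquad N_i=|\Sigma^{1/2}g_i|,\qquad g_i\sim N(0,I_d),
\]
the $R_i$ are copies of a positive variable $R$ of finite variance, and all $R_i,g_i$ are independent. Ties have probability zero.

Write $R=\rho(1+\tau\xi)$, with $\xi$ standardized and of law $F$. Set $t(r)=\tanh(\kappa r)/\kappa$, read as $t(r)=r$ when $\kappa=0$, and define
\begin{equation}
  \lambda=\sqrt D\,\tau A(\kappa\rho)=\frac{\sqrt D\,\rho\tau}{t(\rho)},\qquad
  S=\frac{t(R_0)}{t(\rho)},\qquad
  \eta=\E(S-1)^2+|\E S-1| .
  \label{eq:parameters}
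\end{equation}
For a constant radius, $\lambda=0$ and $\Hinf=\ell$.

At every curvature,
\begin{equation}
  \eta\le C\tau^2 .
  \label{eq:eta}
\end{equation}
Indeed, $S=f(R_0/\rho)$ for the increasing concave function $f(x)=t(\rho x)/t(\rho)$, which has $f(0)=0$ and $f(1)=1$. Thus $|f(x)-1|\le|x-1|$ and $0\le f'(1)\le1$. On $[1/2,3/2]$ we have $|f''|\le3(\kappa\rho)^2\operatorname{sech}^2(\kappa\rho/2)\le C$. These facts give $|f(x)-1-f'(1)(x-1)|\le C(x-1)^2$ for all $x>0$, and \eqref{eq:eta} follows.

For the angular part, put
\[
  a_i=-\sqrt D\,\Sigma g_i,\qquad
  \gamma_i=-\langle U_0,U_i\rangle=\frac{\langle a_i,g_0\rangle}{\sqrt D\,N_0N_i},\qquad
  y=\sqrt D\,\Sigma g_0,\qquad\sigma=S|y| ,
\]
and $G=(g_1,\ldots,g_m)$. H\"older's inequality gives $1/D\le\delta$, and clearly $D\|\Sigma\|^2\le\sqrt\delta\le1$. We use the Hanson--Wright inequality \cite{rudelson2013}: for a standard Gaussian vector $g$ and a square matrix $B$,
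\begin{equation}
  \Pp\{|g^\top Bg-\tr B|>x\}\le2\exp\bigl[-c\min\{x^2/\|B\|_F^2,\,x/\|B\|\}\bigr].
  \label{eq:HW}
\end{equation}
We have $\E|y|^2=1$ and $\E(|y|^2-1)^2=2\delta$, while \eqref{eq:HW} gives $\E(|y|^2-1)^4\le C\delta^2$. Hence
\begin{equation}
  c\delta\le\E(|y|-1)^2=2(1-\E|y|)\le2\delta,\qquad\E(|y|-1)^4\le C\delta^2 .
  \label{eq:y}
\end{equation}
The lower bound follows from $2\delta\le\||y|-1\|_2\,\||y|+1\|_4\,\||y|^2-1\|_4$. Since $S$ and $y$ are independent,
\begin{equation}
  \E(\sigma-1)^2+|\E\sigma-1|\le C(\delta+\eta).
  \label{eq:sigma}
\end{equation}

\subsection{Score reduction}

The first lemma is deterministic. It assumes nothing about the spread of the prototype radii, and this is why curvature-scale thinness will not be needed.

\begin{lemma}[Uniform score reduction]
\label{lem:score}
Let the query have radius $r_0$ and the prototypes radii $r_1,\ldots,r_m$. Put $r_*=\max_{j\ge1}r_j$, $x_j=t(r_0)\gamma_j$, and $x=\max_j|x_j|$. If $x\le t(r_*)/8$, then every farthest label $i$ satisfies
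\[
  r_i+x_i\ge\max_j(r_j+x_j)-x^2/t(r_*).
\]
\end{lemma}

\begin{proof}
Let $J(r)=(\cosh\kappa r-1)/\kappa^2$, read as $r^2/2$ when $\kappa=0$. This function is even and convex, with $J'(r)=t(r)\cosh\kappa r$ and $J''(r)=\cosh\kappa r$. By the law of cosines, the distances are ordered as the numbers $T_j=J(r_j)+x_jJ'(r_j)$. We may assume $x>0$. Put $z_j=r_j+x_j$. Since $\kappa x\le1/8$, Taylor's formula gives
\[
  0\le J(z_j)-T_j\le\tfrac12x^2\cosh\kappa(r_*+x)\le\tfrac23x^2\cosh\kappa r_* .
\]
If $k$ maximizes $z_j$, then $T_i\ge T_k$ implies $J(z_k)-J(z_i)\le\frac23x^2\cosh\kappa r_*$.

Let $\varepsilon=x^2/t(r_*)\le x$, and suppose that $z_i<z_k-\varepsilon$. Because $x\le r_*/8$, we have $z_k-\varepsilon\ge r_*-2x\ge x\ge-z_i$. Thus $J(z_i)\le J(z_k-\varepsilon)$, and
\[
  J(z_k)-J(z_i)\ge\varepsilon J'(r_*-2x)
  \ge\varepsilon\{t(r_*)-2x\}\cosh\kappa r_*
  \ge\tfrac34x^2\cosh\kappa r_* .
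\]
This is a contradiction.
\end{proof}

The next lemma shows that a linearized label carries little information about the prototype directions. It applies even when $m$ is much larger than $d$, so that their Gram matrix is singular.

\begin{lemma}[Directional information]
\label{lem:decoupling}
Fix $w\in\R^m$ and let $L^\circ=\arg\max_i\{w_i/S+\langle a_i,g_0\rangle\}$. Then $L^\circ$ has law $\E\,q(w/\sigma)$, and $I(L^\circ;G)\le C\ell^2\delta$.
\end{lemma}

\begin{proof}
Put $\theta=y/|y|$. The label maximizes $w_j/\sigma-\langle g_j,\theta\rangle$. Given the query, the variables $\langle g_j,\theta\rangle$ are independent standard Gaussians, which proves the first claim.

Let $\mathcal F$ be generated by $S$ and the absolute values of the coordinates of $g_0$. Since $G$ is independent of $\mathcal F$, we have $I(L^\circ;G)\le I(L^\circ;G\mid\mathcal F)$. Condition on $\mathcal F$. Then $\sigma$ and $v=\sum_k\theta_k^4$ are fixed, and the coordinates of $\theta$ have independent symmetric signs. For a conditionally independent copy $\theta'$, the overlap $\varrho=\langle\theta,\theta'\rangle$ is symmetric and satisfies $\E e^{s\varrho}\le e^{s^2v/2}$.

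Fix $i$, and let $f(z)$ indicate that $i$ maximizes $w/\sigma+z$. Write $f=\sum_kf_k$ for its Hermite decomposition, $\alpha_i=f_0$ for its Gaussian mean, and $\Lambda_i=\log(e/\alpha_i)$. Let $Q_i=\Pp(L^\circ=i\mid G,\mathcal F)$, which has mean $\alpha_i$. Given $\theta,\theta'$, the vectors $(\langle g_j,\theta\rangle)_j$ and $(\langle g_j,\theta'\rangle)_j$ are $\varrho$-correlated standard Gaussians. Therefore
\[
  \frac{\E Q_i^2}{\alpha_i^2}=1+\E\sum_{k\ge2}\varrho^k\frac{\|f_k\|_2^2}{\alpha_i^2}.
\]
Gaussian hypercontractivity \cite{nelson1973} states that $\sum_kr^k\|f_k\|_2^2\le\|f\|_{1+r}^2$ for $0\le r\le1$. Here the right side is $\alpha_i^{2/(1+r)}\le\alpha_i^2e^{2r\Lambda_i}$. Taking $r=\max\{|\varrho|,1/\Lambda_i\}$ gives
\[
  1+\sum_{k\ge2}|\varrho|^k\frac{\|f_k\|_2^2}{\alpha_i^2}
  \le1+\frac{\varrho^2}{r^2}e^{2r\Lambda_i}\le\cosh(4\Lambda_i\varrho).
\]
The last step uses $1+e^2s^2\le\cosh4s$ for $0\le s\le1$ and $1+e^{2s}\le\cosh4s$ for $s\ge1$. Hence $\E Q_i^2\le\alpha_i^2\exp(8\Lambda_i^2v)$. By Jensen's inequality and Lemma~\ref{lem:entropy}, the information at the given value of $\mathcal F$ is
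\[
  \sum_i\E\Bigl[Q_i\log\frac{Q_i}{\alpha_i}\Bigr]
  \le\sum_i\alpha_i\log\frac{\E Q_i^2}{\alpha_i^2}
  \le8v\sum_i\alpha_i\Lambda_i^2\le C\ell^2v .
\]
Finally, $\E v\le4\,\E\sum_ky_k^4+\Pp(|y|^2<1/2)\le12\delta+8\delta$.
\end{proof}

\subsection{Entropy bound and trichotomy}

For $r\in(0,\infty)^m$, let $H(r)$ be the value of $H(L\mid G)$ when the prototype radii are fixed at $r$. The query radius remains random. Thus $H_m=\E H(R_1,\ldots,R_m)$.

\begin{proposition}[Fixed prototype radii]
\label{prop:fixed}
Suppose that $t(r_*)\ge t(\rho)/2$, and put $w=\sqrt D\,r/t(\rho)$. There is an absolute $c_0>0$ such that, if $\ell^2\delta\le c_0$ and $\eta\le1$,
\begin{equation}
  \bigl|H(r)-h\{\E\,q(w/\sigma)\}\bigr|\le C\bigl(\ell^{5/2}D^{-1/2}+\ell^2\delta\bigr).
  \label{eq:mixture}
\end{equation}
For all values of $\delta$ and $\eta$,
\begin{equation}
  \bigl|H(r)-h\{q(w)\}\bigr|\le C\ell\min\bigl\{1,\ \ell^{3/2}D^{-1/2}+\ell^2\delta+\ell^2\eta\bigr\}.
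  \label{eq:pointwise}
\end{equation}
\end{proposition}

\begin{proof}
Entropies lie in $[0,\ell]$, so \eqref{eq:pointwise} is trivial if $\ell^2\delta>c_0$ or $\eta>1$. Otherwise it follows from \eqref{eq:mixture}, Lemma~\ref{lem:scale}, and \eqref{eq:sigma}. We prove \eqref{eq:mixture} in three steps.

\begin{enumerate}
\item \textbf{Typical prototypes.}
The matrix $D\Sigma^2$ has trace $1$ and Frobenius norm $\sqrt\delta$. Apply \eqref{eq:HW} to each $\langle a_i,a_j\rangle$, viewed as a quadratic form in $G$. Condition \eqref{eq:gram} then fails with probability at most $2m^2e^{-c/\sqrt\delta}$, which is at most $C\delta$ if $c_0$ is small.

The matrix $\sqrt D\,\Sigma$ has Frobenius norm $1$ and operator norm at most $\delta^{1/4}$. Put $K=\sqrt D\max_{i\ge1}|N_i^2-1|$ and $K_0=\sqrt D\,|N_0^2-1|$. By \eqref{eq:HW} and a union bound,
\[
  \E K^2\le C(\ell+\ell^2\sqrt\delta)\le C\ell,\qquad\E K_0^4\le C .
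\]

\item \textbf{Score error.}
Fix $R_0$ and a value of $G$ satisfying \eqref{eq:gram}. Let $Y_j=w_j/S+\langle a_j,g_0\rangle$, let $M$ be as in Lemma~\ref{lem:stability} with $g=g_0$, and put
\[
  B=M(SM+K+K_0)/\sqrt D .
\]
Suppose that $B\le1/64$. Then every $N_j^2$ is within $1/64$ of $1$, so
\[
  \sqrt D\,|\gamma_j|\le4M,\qquad|\sqrt D\,\gamma_j-\langle a_j,g_0\rangle|\le CB .
\]
Since $t(R_0)\le2S\,t(r_*)$, the number $x$ in Lemma~\ref{lem:score} satisfies $x/t(r_*)\le8SM/\sqrt D\le1/8$. Multiply the conclusion of that lemma by $\sqrt D/t(R_0)$. It shows that $L$ maximizes $w_j/S+\sqrt D\,\gamma_j$ up to an error $32SM^2/\sqrt D\le32B$. Hence $Y_L\ge\max_jY_j-C_1B$ for an absolute $C_1$.

\item \textbf{Entropy error.}
Let $\chi(b)=C_1b$ for $b\le1/64$ and $\chi(b)=\infty$ otherwise. Shifting $g_0$ by a vector of length at most $1$ increases $M$ by at most $1$ and $K_0$ by at most $2|y|+1$. So Lemma~\ref{lem:stability} applies with $\Delta=\chi(B)$ and $\Delta^*=\chi(B^*)$, where
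\[
  B^*=4M(SM+K+K_0+2|y|+1)/\sqrt D .
\]
Here $\Theta\le CMB^*$. Also $\E_{g_0}M^k\le C\ell^{k/2}$ for $k\le8$, since $M-1$ is the largest modulus of $m$ standard Gaussians. The squared Hellinger distance between the laws of $L$ and $L^\circ$ given $(G,R_0)$ is therefore at most
\[
  C(S^2\ell^3+K^2\ell^2+\ell^2)/D .
\]
Average over $R_0$, using joint convexity of $\Hel^2$ and $\E S^2\le4$. Then apply Lemma~\ref{lem:entropy} and average over $G$. Together with the first step, this gives
\[
  |H(L\mid G)-H(L^\circ\mid G)|\le C\ell\bigl(\ell^{3/2}D^{-1/2}+\delta\bigr).
\]
By Lemma~\ref{lem:decoupling}, $H(L^\circ\mid G)$ is within $C\ell^2\delta$ of $h\{\E\,q(w/\sigma)\}$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Finite-dimensional shell law]
\label{thm:main}
There are absolute constants $C,C'$ such that, for all $m\ge2$, $d\ge2$, $\kappa\ge0$, every positive definite $\Sigma$, and every radial law of finite variance,
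\[
  |H_m-\Hinf(\lambda;F)|
  \le C\ell\left(\frac{\ell^{3/2}}{\sqrt D}+\ell^2\delta+\ell^2\eta\right)
  \le C'\ell\left(\frac{\ell^{3/2}}{\sqrt D}+\ell^2\delta+\ell^2\tau^2\right).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:parameters}, the vector $w=(\sqrt D\,R_i/t(\rho))_{i\ge1}$ differs from $(\lambda\xi_i)_{i\ge1}$ by a common shift. Thus $\E\,h\{q(w)\}=\Hinf(\lambda;F)$. The condition $t(\max_{i\ge1}R_i)\ge t(\rho)/2$ fails with probability at most $\Pp(S<1/2)\le4\eta$, and this event contributes at most $4\ell\eta$. On its complement, integrate \eqref{eq:pointwise}. The second inequality is \eqref{eq:eta}.
\end{proof}

In limit statements, all model parameters may depend on $d$.

\begin{corollary}[Anisotropic shell trichotomy]
\label{cor:trichotomy}
Fix $m$. Suppose that $\delta\to0$, $\eta\to0$, and $F_d\Rightarrow F$. Then:
\begin{enumerate}
  \item if $\lambda_d\to0$, then $H_m\to\log m$;
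  \item if $\lambda_d\to\lambda\in(0,\infty)$, then $H_m\to\Hinf(\lambda;F)$;
  \item if $\lambda_d\to\infty$ and $F$ is continuous, then $H_m\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $1/D\le\delta$, Theorem~\ref{thm:main} gives $H_m=\Hinf(\lambda_d;F_d)+o(1)$. Couple $\Xi_d\sim F_d^m$ so that it converges almost surely to $\Xi\sim F^m$. Then $q(\lambda_d\Xi_d)$ converges to $q(0)$, to $q(\lambda\Xi)$, or to a vertex of the simplex, respectively. Bounded convergence finishes the proof.
\end{proof}

\paragraph{Remark.}
Taking $m=3$ and $\Sigma=I_d/d$ recovers Theorems 1 and 2 of \cite{deng2026}. The hypothesis $\eta\to0$ follows from $\tau\to0$, however large $\tau A(\kappa\rho)$ may be. By bounded convergence it also holds whenever $\kappa R\to\infty$ in probability, with no condition on the thickness.

\section{Sharpness of the shell law}

\subsection{Competition between two spheres}

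Suppose that $k\ge1$ prototypes lie on an outer sphere and $n\ge1$ on an inner sphere. A label law that is uniform within each group and gives the outer group mass $p$ has entropy $h_{k,n}(p)$, where
\begin{equation}
  h_{k,n}(p)=p\log\frac kp+(1-p)\log\frac n{1-p},\qquad
  h_{k,n}'(p)=\log\frac{k(1-p)}{np}.
  \label{eq:hkn}
\end{equation}
This function is concave. In this section $M$ and $M'$ denote independent maxima of $k$ and of $n$ independent standard Gaussians, and $W=M'-M$. In the ranking model with gap $b$ between the groups, the outer mass is $\Pp(W<b)$.

For large $m$, define $z_x$ by $1-\Phi(z_x)=1/x$ and put $b_m=z_m-z_{\sqrt m}\sim(\sqrt2-1)\sqrt\ell$. Given $\nu\in\{1/2,1\}$, call $(k,n)$ \emph{typical} if $k/\sqrt m$ and $n/(\nu m)$ are both within $m^{-1/8}$ of $1$. Appendix~\ref{app:maxima} shows that the density $f_{k,n}$ of $\sqrt\ell\,(W-b_m)$ satisfies
\begin{equation}
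  f_{k,n}\to f_\nu,\qquad f_{k,n}'\to f_\nu'\qquad(m\to\infty),
  \label{eq:gumbel}
\end{equation}
uniformly on compact sets and over typical pairs. Here $f_\nu$ is a smooth positive density.

\subsection{The dimension term}

\begin{theorem}[Exact isotropic error]
\label{thm:iso}
Let $\kappa=0$ and $\Sigma=I_d/d$. There is an absolute $d_0$ such that, for all $d\ge d_0$ and $m\ge3$,
\[
  c\,\ell\min\left\{1,\frac{\ell^{3/2}}{\sqrt d}\right\}
  \le\sup|H_m-\Hinf(\lambda;F)|
  \le C\ell\min\left\{1,\frac{\ell^{3/2}}{\sqrt d}\right\},
\]
where the supremum is over radial laws with $\lambda\le1$. In particular, this supremum is $o(\log m)$ if and only if $\log m=o(d^{1/3})$.
\end{theorem}

\begin{proof}
Here $\delta=1/d$ and $\tau^2\le1/d$, so the upper bound follows from Theorem~\ref{thm:main} and the trivial bound $\ell$.

For the lower bound, let $R=1+u$ with probability $\alpha$ and $R=1$ otherwise, where $u=b/\sqrt d$. Then $\rho=1+\alpha u$ and $\lambda^2\le\alpha b^2$. Fix prototype radii $r$ with $k\ge1$ outer and $n=m-k\ge1$ inner values. Let $p$ be the probability that an outer prototype is farthest, and let $p_0=\Pp(W<b/\rho)$. Conditioning reduces entropy, so
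\begin{equation}
  H(r)-h\{q(w)\}\le h_{k,n}(p)-h_{k,n}(p_0)\le h_{k,n}'(p_0)(p-p_0).
  \label{eq:tangent}
\end{equation}
The $\gamma_i$ are independent of each other and of $R_0$, with density proportional to $(1-x^2)^{(d-3)/2}$. If $\gamma$ and $\gamma'$ are their maxima over the outer and inner groups, the outer group wins exactly when
\begin{equation}
  \gamma'-\gamma<(u+u^2/2)/R_0+u\gamma .
  \label{eq:outer}
\end{equation}

\begin{enumerate}
\item \textbf{Case $m\ge m_0$, for a large absolute $m_0$.}
Take $\alpha=m^{-1/2}$, $b=b_m$, and $d\ge24$. Then $\lambda\le1$, $\rho\le2$, and $\ell u\asymp\ell^{3/2}/\sqrt d$. In this case $o(1)$ refers to $m\to\infty$, uniformly in $d$. By Chebyshev's inequality, $(k,n)$ is typical for $\nu=1$ with probability $1-o(1)$. Fix a typical pair.

Caffarelli's theorem \cite{caffarelli2000} states that the monotone transport from $N(0,1)$ to a density $e^{-V}$, with $V(x)-x^2/2$ convex, is $1$-Lipschitz. It applies to the law of $\sqrt{d-3}\,\gamma_i$. Let $\psi$ be this transport, which is odd. Then \eqref{eq:outer} becomes
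\[
  \psi(M')-\psi(M)<T,\qquad T=\sqrt{1-3/d}\;b(1+u/2)/R_0+u\psi(M).
\]
In particular, the outer group wins whenever $\max\{W,0\}<T$.

For $d\ge24$ and $b\ge4$ we have $\sqrt{1-3/d}\,(1+u/2)\ge1+u/4$. Hence $T\ge b'=b(1+u/4)$ on the event $\Omega=\{R_0=1,\ M\ge0\}$, and always $T\ge b-\zeta$, where $\zeta=u(b+\max\{-M,0\})$.

If $W<b'$ and the outer group loses, then $\Omega$ fails and either $\zeta\ge b$ or $b-\zeta\le W<b'$. The density of $M'$ is at most $C\sqrt\ell$ (Appendix~\ref{app:maxima}). So, given $(R_0,M)$, this event has probability at most $\one_{\Omega^c}\min\{1,C\sqrt\ell\,\zeta\}$. We have $\Pp(\Omega^c)\le\alpha+2^{-k}=o(1)$ and $\E\zeta^2\le C\ell u^2$. Cauchy--Schwarz now gives
\[
  p\ge\Pp(W<b')-o(1)\min\{1,\ell u\}.
\]
By \eqref{eq:gumbel}, $\Pp(b\le W<b')\ge c\min\{1,\ell u\}$. Since $p_0\le\Pp(W<b)$, we conclude that $p-p_0\ge c\min\{1,\ell u\}$.

Next, $0\le b-b/\rho\le\alpha b^2=o(\ell^{-1/2})$, so \eqref{eq:gumbel} keeps $p_0$ away from $0$ and $1$. Thus $h_{k,n}'(p_0)=-\ell/2+O(1)$, and \eqref{eq:tangent} is at most $-c\ell\min\{1,\ell u\}$. By \eqref{eq:pointwise}, the atypical radii contribute only $o(1)\,\ell\min\{1,\ell u\}$ to the average. This proves the lower bound for $m\ge m_0$.

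\item \textbf{Case $3\le m<m_0$.}
Take $\alpha=1/2$ and $b=1$, and let $d\to\infty$. The law of $\sqrt d\,\gamma_i$ is within $8/(d-4)$ of $N(0,1)$ in total variation \cite{diaconisfreedman1987}. Hence
\[
  p=\E\,\Phi^n\!\left(\frac{1+u/2}{R_0}+(1+u)M\right)+O(u^2),\qquad
  p_0=\E\,\Phi^n\!\left(\frac1{1+u/2}+M\right).
\]
Since $\E\{(1+u/2)/R_0\}=1+O(u^2)$, Taylor's formula gives $p-p_0=uI_{k,n}+O(u^2)$, where
\begin{align*}
  I_{k,n}&=\E\bigl[(M+\tfrac12)(\Phi^n)'(M+1)\bigr]\\
  &=kn\int x\,\phi(x-\tfrac12)\phi(x+\tfrac12)\,\Phi(x-\tfrac12)^{k-1}\Phi(x+\tfrac12)^{n-1}\,\mathrm dx .
\end{align*}
The product of the two densities is even. The product of the powers of $\Phi$ is strictly increasing, because $k+n\ge3$. Hence $I_{k,n}>0$. Moreover $p_0\to\Pp(W<1)>\Pp(W<0)=k/m$, so $h_{k,n}'(p_0)$ has a negative limit. Thus \eqref{eq:tangent} is at most $-cu$ for large $d$ and all $1\le k<m$. For $k\in\{0,m\}$ we have $H(r)\le\ell=h\{q(w)\}$. Average over $k$. Only finitely many values of $m$ are involved, so the constants are absolute.\qedhere
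\end{enumerate}
\end{proof}

\subsection{The anisotropy and thickness terms}

\begin{theorem}[Lower bounds in $\delta$ and $\tau$]
\label{thm:aniso}
There are absolute constants $c,c_1>0$ and $m_1$ with the following properties.
\begin{enumerate}
  \item For every $d\ge2$, $\kappa\ge0$, and $\Sigma$, a constant radius gives $H_3\le\log3-c\delta$.
  \item Let $m\ge m_1$, and let $\delta_0,\beta\ge0$ satisfy $0<\ell^2(\delta_0+\beta^2)\le c_1$. For every sequence of covariances with $D\to\infty$ and $\delta\to\delta_0$, there are Euclidean radial laws with $\tau\to\beta$ and
  \[
    \liminf\,\{H_m-\Hinf(\lambda_d;F_d)\}\ge c\,\ell^3(\delta_0+\beta^2).
  \]
\end{enumerate}
\end{theorem}

By the first part, the condition $\delta\to0$ in Corollary~\ref{cor:trichotomy} is necessary for triplets. In the second part every $\delta_0<1$ is possible: before normalization, give one eigenvalue size comparable to $\sqrt d$ and set the others equal to $1$.

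\begin{proof}
\begin{enumerate}
\item \textbf{Constant radius.}
The farthest label maximizes $\langle v_i,g_0\rangle$, where $v_i=a_i/N_i$. The $v_i$ are almost surely distinct points of an ellipsoid, so they form a triangle, with angles $\vartheta_i$ say. The cell masses are the normalized exterior angles $Q_i=(\pi-\vartheta_i)/(2\pi)$. Pinsker's inequality and the law of sines give
\[
  \log3-h(Q)\ge c\max_i|\vartheta_i-\pi/3|^2
  \ge c\,\frac{\bigl(|v_1-v_2|^2-|v_1-v_3|^2\bigr)^2}{\max_i|v_i|^4}.
\]
Indeed, ratios of squared sides are smooth functions of the angles near the equilateral triangle, and the last fraction is always bounded. Replacing $v_2$ by $-v_2$ preserves the joint law and changes the expression in parentheses by $4\langle v_1,v_2\rangle$. Therefore
\[
  \log3-H_3\ge c\,\E\frac{\langle v_1,v_2\rangle^2}{\max_i|v_i|^4}.
\]
The variable $\langle a_1,a_2\rangle$ has second moment $\delta$ and fourth moment at most $9\delta^2$. By the Paley--Zygmund inequality, its square is at least $\delta/2$ with probability at least $1/36$. Also $\E|a_i|^2=\E N_i^2=1$, and
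\[
  \Pp(N_i^2\le x)\le e\,\E e^{-N_i^2/x}\le e(1+2/x)^{-1/2}.
\]
So, for an absolute $C$, the bounds $|a_i|\le C$ and $1/C\le N_i\le C$ hold for $i=1,2,3$ with probability at least $71/72$. Intersecting the two events proves the claim.

\item \textbf{Three radii.}
Put $\omega=\delta_0+\beta^2$ and $\nu=1/2$. Fix $x_0$ with $f_\nu'(x_0)<0$, and let $b=b_m+x_0/\sqrt\ell$ and $\beta'=\beta+D^{-1/4}$. Let $R$ take the values
\[
  1-\beta',\qquad1+\beta',\qquad1+\beta'+b/\sqrt D
\]
with probabilities $1/2$, $1/2-m^{-1/2}$, and $m^{-1/2}$. Now $m$ is fixed and $o(1)$ refers to $D\to\infty$. We have $\rho\to1$, $\E S=1$, and $\eta=\tau^2\to\beta^2$. Proposition~\ref{prop:fixed} applies to all prototype radii if $c_1$ is small. Since $\E(\sigma-1)^2=\tau^2+\E(|y|-1)^2$, \eqref{eq:y} shows that, for large $D$,
\begin{equation}
  c\omega\le\E(\sigma-1)^2\le C\omega,\qquad|\E\sigma-1|\le C\omega,\qquad\E(\sigma-1)^4\le C\omega^2 .
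  \label{eq:omega}
\end{equation}

Let $k$ and $n$ count the prototypes with the largest and the middle radius, and suppose that $(k,n)$ is typical. The remaining coordinates of $w$ trail by $2\beta'\sqrt D/\rho\to\infty$. Put $p(s)=\Pp(W<b/s)$. Then \eqref{eq:mixture} gives
\begin{equation}
  H(r)-h\{q(w)\}\ge h_{k,n}\{\E p(\sigma)\}-h_{k,n}\{p(1)\}-C\ell^2\omega-o(1).
  \label{eq:three}
\end{equation}
With $\Lambda=\sqrt\ell\,b\asymp\ell$ and $x(s)=x_0+\Lambda(1/s-1)$,
\[
  p'(s)=-\Lambda s^{-2}f_{k,n}\{x(s)\},\qquad
  p''(s)=\Lambda^2s^{-4}f_{k,n}'\{x(s)\}+2\Lambda s^{-3}f_{k,n}\{x(s)\}.
\]
For large $m_1$, \eqref{eq:gumbel} yields $|p'(1)|\le C\ell$, and also $p(s)\ge c$ and $p''(s)\le-c\ell^2$ when $|s-1|\le c/\ell$. Since $0\le p\le1$, it follows that for all $s>0$,
\[
  p(s)\le p(1)+p'(1)(s-1)-c\ell^2(s-1)^2+C\ell^4(s-1)^4 .
\]
By \eqref{eq:omega}, $\E p(\sigma)\le p(1)-c\ell^2\omega$ when $m_1$ is large and $c_1$ is small. Chebyshev's inequality also gives $\E p(\sigma)\ge c$. By \eqref{eq:hkn}, $h_{k,n}'\le-\ell/4$ on $[c,1)$ for large $m_1$. The right side of \eqref{eq:three} is therefore at least $c\ell^3\omega-o(1)$.

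For atypical counts, \eqref{eq:pointwise} bounds the error by $C\ell^3\omega+o(1)$. Their probability is arbitrarily small for large $m_1$. Averaging completes the proof.\qedhere
\end{enumerate}
\end{proof}

\section{Curvature inversion and further limits}

The number of prototypes is fixed in this section.

\subsection{Anisotropy-corrected inversion}

The map $A$ increases from $A(0)=1$ to infinity and has $A'(s)>0$ for $s>0$ \cite[Proposition 3]{deng2026}.

\begin{corollary}[Inversion rate]
\label{cor:inversion}
Suppose that $\delta\to0$, $\lambda_d\to\lambda\in(0,\infty)$, $s_d=\kappa\rho\to s\in(0,\infty)$, and $F_d\Rightarrow F$, where $F$ is not a point mass. For large $d$, the equation $\Hinf(\widehat\lambda;F_d)=H_m$ has a unique solution $\widehat\lambda\ge0$, and
\[
  A^{-1}\!\left(\frac{\widehat\lambda}{\sqrt D\,\tau}\right)=s_d+O\bigl(D^{-1/2}+\delta\bigr).
\]
\end{corollary}

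\begin{proof}
Here $\tau^2\le\lambda_d^2/D$, so Theorem~\ref{thm:main} gives $H_m-\Hinf(\lambda_d;F_d)=O(D^{-1/2}+\delta)$. Choose a bounded open set of positive $F^m$-measure whose closure contains no constant vector. Its $F_d^m$-measure stays bounded below. By Proposition~\ref{prop:monotone}, the continuous, strictly decreasing function $\Hinf(\cdot\,;F_d)$ then falls on $[\lambda/2,2\lambda]$ at a rate bounded below uniformly in large $d$. So $\widehat\lambda$ exists, is unique, and equals $\lambda_d+O(D^{-1/2}+\delta)$. Finally, $\sqrt D\,\tau\to\lambda/A(s)>0$ and $A'(s)>0$.
\end{proof}

An isotropic calibration would instead apply $A^{-1}$ to $\sqrt{D/d}\,\{A(s)+o(1)\}$. It thus underestimates $s$ whenever $D/d$ stays bounded away from one.

\subsection{Persistent spikes and dependent radii}

Let $q(w;\Gamma)$ be the law of the maximizer of a $N(w,\Gamma)$ vector.

\begin{proposition}[Spiked master curve]
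\label{prop:spikes}
Suppose that $D\to\infty$, $\eta\to0$, $\lambda_d\to\lambda<\infty$, and $F_d\Rightarrow F$. Suppose also that, for each $k$, the $k$th largest eigenvalue $\mu_{k,d}$ of $\Sigma^2/\tr\Sigma^2$ tends to $\mu_k$. Then
\[
  H_m\to\E\,h\{q(\lambda\Xi;\Gamma)\},\qquad
  \Gamma=\sum_k\mu_k\zeta_k\zeta_k^\top+\Bigl(1-\sum_k\mu_k\Bigr)I_m ,
\]
where $\Xi\sim F^m$ and the $\zeta_k\sim N(0,I_m)$ are all independent.
\end{proposition}

\begin{proof}
The Gram matrix $\Gamma_d$ of the $a_i$ has the law of $\sum_k\mu_{k,d}\zeta_k\zeta_k^\top$. The part with $k>n$ has mean $(1-\sum_{k\le n}\mu_{k,d})I_m$ and entrywise variance at most $2/n$. Hence $\Gamma_d\Rightarrow\Gamma$. Almost surely $\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}>0$ for $i\ne j$. Thus the limiting scores have no ties, and $q$ is almost surely continuous at $(\lambda\Xi;\Gamma)$.

The variables $N_i$ and $t(R_i)/t(\rho)$ tend to $1$ in probability. By Lemma~\ref{lem:score}, $L$ maximizes $\lambda_d\xi_i+\langle a_i,g_0\rangle$ up to $o_p(1)$. It therefore equals the exact maximizer with probability tending to one. Its conditional law given $G$ and the prototype radii is $q(\lambda_d\xi;\Gamma_d)+o_p(1)$, and the claim follows because $h$ is bounded and continuous.
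\end{proof}

The last result leaves the model of Section~\ref{sec:model}. Directions need not be Gaussian or independent of the radii.

\begin{proposition}[Sign-symmetric populations]
\label{prop:dependent}
Let the joint law of $(R,U)$ be invariant under sign changes of the coordinates of $U$. Suppose that, for some numbers $D\to\infty$,
\[
  D\sum_kU_{0k}^2U_{1k}^2\xrightarrow{p}1,\qquad D\max_kU_{0k}^2U_{1k}^2\xrightarrow{p}0 .
\]
Define $\lambda_d$ and $\eta$ by \eqref{eq:parameters}. If $\eta\to0$, then $H_m-\Hinf(\lambda_d;F_d)\to0$.
\end{proposition}

\begin{proof}
Condition on the prototypes, $R_0$, and the moduli $|U_{0k}|$. Then $(\sqrt D\,\gamma_i)_i$ is a Rademacher sum of vectors whose largest length is $o_p(1)$. Its covariance has entries $D\sum_kU_{0k}^2U_{ik}U_{jk}$. The diagonal entries tend to $1$ in probability. Given the moduli of all coordinates, an off-diagonal entry is centered with variance $D^2\sum_kU_{0k}^4U_{ik}^2U_{jk}^2=o_p(1)$. By the Lindeberg theorem, the conditional law converges weakly in probability to $N(0,I_m)$.

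Put $w_i=\sqrt D\,R_i/t(\rho)$. By Lemma~\ref{lem:score} and $\eta\to0$, the label $L$ maximizes $w_i+\sqrt D\,\gamma_i$ up to $o_p(1)$. For each $i$, the conditional distribution function of $(\sqrt D\,\gamma_j-\sqrt D\,\gamma_i)_{j\ne i}$ converges uniformly, because its limit is continuous. The mass of cell $i$ is therefore at least $q_i(w)-o_p(1)$. Both vectors sum to one, so they differ by $o_p(1)$. Taking entropies and expectations proves the claim.
\end{proof}

For example, the law of large numbers verifies these hypotheses with $D=d$ for Euclidean vectors with independent coordinates from a fixed symmetric law that has finite variance and no atom at zero.

\section{Discussion and limitations}

The terms in Theorem~\ref{thm:main} have separate origins. The term in $D^{-1/2}$ comes from linearizing the distance and normalizing the directions. The terms in $\delta$ and $\eta$ come mainly from the random noise scale $\sigma$, whose factors depend on the direction and on the radius of the query. Curvature enters only through the concave function $t$, which explains why the constants are uniform in $\kappa$.

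The results have the following limits.
\begin{enumerate}
  \item \textbf{Worst-case sharpness.} The lower bounds use discrete radial laws that depend on $m$ and $d$. A fixed smooth $F$ may allow a smaller error. The term in $\tau^2$ is shown to be sharp only for $m\ge m_1$.
  \item \textbf{Constants.} We have not computed the absolute constants, so the bounds give orders of magnitude and no numerical certificate.
  \item \textbf{No rate for the extensions.} Propositions~\ref{prop:spikes} and~\ref{prop:dependent} are qualitative and keep $m$ fixed. Directions with nonzero mean are not covered.
  \item \textbf{Calibration.} Corollary~\ref{cor:inversion} takes $D$, $\tau$, and $F_d$ as known. As in \cite{deng2026}, it recovers only the product $\kappa\rho$.
\end{enumerate}

\appendix
\section{Gaussian maxima step}
\label{app:maxima}

We have $z_{\sqrt m}\sim\sqrt\ell$ and $z_m\sim\sqrt{2\ell}$. Along any sequence of typical pairs, Mills' ratio gives
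\[
  \Pp\{\sqrt\ell\,(M-z_{\sqrt m})\le x\}\to\exp(-e^{-x}),\qquad
  \Pp\{\sqrt\ell\,(M'-z_m)\le x\}\to\exp(-\nu e^{-\sqrt2x}).
\]
So $\sqrt\ell\,(W-b_m)$ converges in law to a difference of independent Gumbel variables, which has a smooth positive density $f_\nu$.

The densities $k\phi\Phi^{k-1}$ and $n\phi\Phi^{n-1}$ are smooth, positive, and log-concave, and hence so is $f_{k,n}$. Log-concave densities that converge in law to a density converge almost everywhere \cite[Proposition 2]{cule2010}. Differentiable concave functions on $\R$ that converge on a dense set to a differentiable function converge locally uniformly, together with their derivatives \cite[Theorems 10.8 and 25.7]{rockafellar1970}. Applying this to $\log f_{k,n}$ proves \eqref{eq:gumbel}. The convergence is uniform over typical pairs because the sequence was arbitrary.

For $n\le m$, the density $n\phi\Phi^{n-1}$ is at most $n\phi\le1$ when $x\ge\sqrt{2\ell}$. For smaller $x$ it is at most $C\sqrt\ell$, because $\phi\le C(1+x_+)(1-\Phi)$ and $n(1-\Phi)\Phi^{n-1}\le1$.

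\end{document}
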